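# Learning the Performance of Concurrent Programs under an Unknown Probabilistic Scheduler

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to obtain an average-case performance model for concurrent programs from benchmarks. The *platform*, which comprises the scheduler, the workload and the architecture, is an arbitrary unknown probabilistic system with at most $N$ hidden states. A benchmark is a concurrent program whose own bookkeeping is invisible to the platform. It can neither reset the platform nor choose the schedule, and it yields only its total running time, with a bounded adversarial error. The goal is to predict limit-average costs within $\varepsilon$ for programs with at most $M$ global states and mixing time at most $\tau$. (If this cost depends on the initial platform state, the prediction must be within $\varepsilon$ of its range.) From $\tilde O(N^2/\delta)$ unlabelled programs drawn from any distribution, we generate benchmarks and compute a model that predicts a fresh program with probability $1-\delta$. Against an adversary who reports mispredicted programs, the model needs $\tilde O(N^2)$ corrections with high probability, and every polynomial learner needs $\Omega(N/\log N)$. The algorithms run in time polynomial in all parameters, and both upper bounds depend only logarithmically on $M$. The model is not an automaton: it evaluates a program by solving a linear program, and it can serve as the objective of partial-program resolution.

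## 1 Introduction

In quantitative synthesis, the programmer leaves the synchronization of a concurrent program open, and a tool selects the correct completion with the least long-run cost. Černý, Chatterjee, Henzinger, Radhakrishna and Singh [4] introduced this problem. Their method requires two descriptions of the target system: a model of the scheduler, and a weighted automaton that prices the actions of the program. One such automaton is meant to serve all programs on an architecture, but somebody has to write it. They leave open how to design benchmarks that produce it automatically, and how to account for the expected workload.

We give a solution for average-case performance. We assume nothing about the scheduler, the workload and the architecture except that together they form a finite-state probabilistic system with bounded costs. We do not reconstruct this system. We compute a model that does its job in synthesis, which is to assign values to programs that have never been run.

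**Motivating examples.** *Example 1.* Suppose we want the cost of a lock operation that follows a given sequence of memory accesses. A single execution is shorter than the error of the timer, and it starts with unknown cache contents. Repeating the sequence overcomes the timer error, but each repetition now starts in the state left by the previous one. Two different sequences are then measured in different cache states, so their costs cannot simply be subtracted.

*Example 2.* Two threads are scheduled uniformly at random. After a designated action, the platform computes the parity of the thread indices at a secret subset of the next $n$ steps. It then charges a penalty unless the program's next action announces this parity. The platform has $O(n)$ states. An automata learner would ask for the cost of particular interleavings, but each of them occurs with probability $2^{-n}$. On the other hand, a program that tracks the parity has only $O(n)$ states. If we are shown such a program, then running it and inspecting its state tells us the state of the platform. Our benchmarks use the states of given programs in this way.

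**The performance learning problem.** The learner runs benchmarks and outputs a model, which must predict values with no further access to the platform. The programs to be predicted have at most $M$ global states and mixing time at most $\tau$. We prove the following, where $\tilde O$ hides one logarithm of the product of all parameters.

1. Given $\tilde O(N^2/\delta)$ programs drawn from any distribution, a learner computes in polynomial time a model that predicts a fresh program within $\varepsilon$ with probability $1-\delta$ (Theorem 2). It needs no teacher, and its benchmarks are non-adaptive.
2. If an adversary keeps reporting mispredicted programs, then with high probability a polynomial-time learner receives only $\tilde O(N^2)$ reports (Theorem 3). When values do not depend on the initial platform state, a synthesizer that uses the model is therefore beaten by more than $2\varepsilon$ only $\tilde O(N^2)$ times, over any sequence of partial programs (Corollary 1).
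3. Every learner with a polynomial benchmarking budget needs $\Omega(N/\log N)$ reports in expectation (Theorem 4).

Running times are polynomial in the number of global states of the programs, not in the length of their code. The polynomials have high degree, and we report no experiments.

**Benchmarks and linear programs.** The method has three parts. First, we form *probes*, each of which runs one given program and, if that program is then in a specified state, continues from a specified state of another. The effect of each half is a matrix whose size depends only on $N$. Second, a benchmark is a long random sequence of probes. A bounded error cannot be correlated with many independent choices, so total running times determine one common affine function of all probe matrices to high precision. Third, a new program is evaluated by one linear program that imposes its recurrence at all times simultaneously, which keeps errors from compounding.

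**Related work.** Learning from queries and counterexamples is due to Angluin [2]. It was extended to weighted automata over fields in [3] and to deterministic systems without reset in [16]. Michaliszyn and Otop learn *deterministic* limit-average automata, on almost all words from exact expectation queries [13], and exactly with the help of syntactic queries [14]. Their learner chooses the input word and receives exact answers. The methods of [5,18] allow random delays or transitions, but observe the individual steps. GameTime [17] uses end-to-end measurements to build a timing model that is specific to one program.

Learning the distribution generated by a hidden Markov model from samples is as hard as learning noisy parities [10], so one should not expect to identify even the scheduler. The polynomial algorithms of [9,12] avoid this obstacle by conditioning on a history of their choice, which a benchmark cannot do. The quasi-polynomial algorithm of [8] for partially observable decision processes assumes resets and an observability condition. We assume none of these.

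Several of our tools are known. Tables of histories against tests come from [2,3] and from predictive state representations [11]. Our estimator is the score-function estimator [19], and random queries are used against bounded adversarial noise in [6]. Convex programs control the growth of errors in low-rank sequence models in [7,12], and our determinant argument is the elliptical potential [1]. To our knowledge, what is new is the use of program states as histories and tests, and the analysis that lets total running times replace resets and per-step observations.

## 2 The Performance Learning Problem

### 2.1 Programs

Fix a finite set $E$ of *events* and a finite set $\Sigma$ of *actions*. An event specifies the scheduled thread and the input it reads. An action is the cost-relevant label of a step, such as locking or accessing memory.

*Programs.* A *program* $P$ has a finite set of states, an initial state $m_0$, and functions $\mathrm{act}$ and $\mathrm{nxt}$. On event $e$ in state $m$, it performs action $\mathrm{act}(m,e)$ and moves to state $\mathrm{nxt}(m,e)$. A concurrent program in the sense of [4] has this form, with states consisting of the thread locations and the variable valuations. A blocked thread that is scheduled performs an idle action. Programs are given by their transition tables.

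*Scripts.* A *script* is a program that stops after a bounded number of steps. The empty script is written $\emptyset$. A script is executed by threads that keep its state in a shared variable and update it atomically with each action, as the guarded operations of [4] permit. We assume that this bookkeeping does not affect the platform.

### 2.2 The platform

A *platform* has a set $Q$ of at most $N$ hidden states. In state $q$, it draws an event $e$ with probability $\sigma(q,e)$. The program answers with an action $a$. The platform then draws its next state and a cost in $[0,1]$ from a distribution that depends on $(q,e,a)$. Define

$$A_{e,a}(q,q')=\sigma(q,e)\Pr[q'\mid q,e,a],\qquad b_{e,a}(q)=\sigma(q,e)\,\mathbb E[\text{cost}\mid q,e,a].$$

For every choice of actions $(a_e)_{e\in E}$, the matrix $\sum_e A_{e,a_e}$ is stochastic and $\sum_e b_{e,a_e}$ has entries in $[0,1]$.

One example is the product of a finite-memory probabilistic scheduler, a finite-state random source of inputs, and a performance automaton. The definition also allows randomized caches and schedulers that react to actions. It does not cover nondeterministic schedulers or worst-case inputs.

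*Values.* A program $P$ and the platform form a Markov chain on the pairs $(q,m)$ reachable from $Q\times\{m_0\}$. Let $A_P$ be its transition matrix and $b_P$ its vector of expected one-step costs. Let $\mathrm{Val}_q(P)$ be the expected limit-average cost from $(q,m_0)$.

The powers of the lazy chain $\Lambda=(I+A_P)/2$ converge to a matrix $\Lambda^\infty$, which is also the Cesàro limit of $A_P$. By standard Markov chain theory [15],

$$\Lambda^\infty A_P=A_P\Lambda^\infty=\Lambda^\infty\Lambda^\infty=\Lambda^\infty,\qquad \mathrm{Val}_q(P)=(\Lambda^\infty b_P)(q,m_0).$$

We write $\mathrm{Val}(P)$ when the value is the same for all $q$.

*Mixing time.* The program has *mixing time at most* $\tau$ if every row of $\Lambda^\tau-\Lambda^\infty$ has $\ell_1$-norm at most $1/2$. The chain may be periodic and may have several recurrent classes. A program is *admissible* if it has at most $M$ states and mixing time at most $\tau$. No mixing assumption is made about the platform under benchmarks.

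### 2.3 Benchmarks and models

*Benchmarks.* To run a *benchmark*, the learner submits a script. The platform starts in an unknown state. This state may depend arbitrarily on the past, but not on the fresh random choices with which the learner generates the script. The learner receives only an integer within $B\ge1$ of the total cost of the run. The error is otherwise arbitrary, and may depend on the script and on the run.

*Models.* A *model* assigns a prediction $\lambda(P)$ to each program with at most $M$ states, without access to the platform. An admissible program $P$ is *mispredicted* if

$$\lambda(P)\notin\Big[\min_q \mathrm{Val}_q(P)-\varepsilon,\ \max_q\mathrm{Val}_q(P)+\varepsilon\Big].$$

When the value does not depend on $q$, this means $|\lambda(P)-\mathrm{Val}(P)|>\varepsilon$.

*Parameters.* The learner knows $E,\Sigma,N,M,\tau,B$, an accuracy $\varepsilon\in(0,\frac12]$ and a failure probability $\delta\in(0,\frac12]$. Put

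$$Z=NM\tau B|E||\Sigma|/(\varepsilon\delta).$$

A learner is *efficient* if its computation time, the total number of steps of its benchmarks, and the time to evaluate $\lambda(P)$ are polynomial in $Z$.

## 3 From Benchmarks to Linear Programs

We construct a model from a list of programs, called a *library*. We then show that the model is accurate for every admissible program that the library covers in a linear-algebraic sense.

### 3.1 The model of a library

*Constants.* Let $X$ be an integer that is at least each of $N,M,\tau,B,|E|,|\Sigma|$ and $1/\varepsilon$. A library contains at most $X$ programs, each with at most $M$ states. Set

$$L=X^2+1,\qquad H=2L+1,\qquad k=2X^4,\qquad \eta=\frac1{76Lk^2X^3},$$

$$\ell=\frac{16k^4X^8}{\eta^2},\qquad J=(\ell H)^2,\qquad D=X\ell H+1,\qquad \rho=\frac{\eta}{7DL}.$$

These numbers and their inverses are polynomial in $X$. We also require $X\ge X_0$, where $X_0\ge2$ is an absolute constant beyond which $D2^{-X}\le 1/(2X)$.

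For matrices, $\|\cdot\|$ is the largest absolute value of an entry and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

*Summaries.* The *summary* of a script $s$ is the $|Q|\times(|Q|+1)$ matrix $R_s=[T_s\mid c_s]$. Here $T_s(q,q')$ is the probability that $s$, started in platform state $q$, stops in platform state $q'$, and $c_s(q)$ is its expected total cost. In particular $R_\emptyset=[I\mid0]$. Define the affine maps

$$\Phi_{e,a}(R)=A_{e,a}R+[0\mid b_{e,a}].$$

A script that answers each first event $e$ with $a_e$ and then continues as $s_e$ has summary $\sum_e\Phi_{e,a_e}(R_{s_e})$.

*Heads and tails.* For a program $P$, a state $m$ and $0\le j\le L$, we define two objects.

- The *tail* $(P,m,j)$ is the script that runs $P$ from state $m$ for $j$ steps. Its summary is $R_{P,m,j}$.
- The *head* $(P,m,j)$ runs $P$ from $m_0$ for $j$ steps and *succeeds* if $P$ is then in state $m$. Its matrix $F_{P,m,j}(q,q')$ is the probability, from platform state $q$, of succeeding with the platform in state $q'$.

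Thus $R_{P,m,0}=R_\emptyset$, while $F_{P,m,0}$ is $I$ for $m=m_0$ and $0$ otherwise. Moreover,

$$R_{P,m,j+1}=\sum_e\Phi_{e,\mathrm{act}(m,e)}\big(R_{P,\mathrm{nxt}(m,e),j}\big),\tag{1}$$

$$F_{P,m',j+1}=\sum_{(m,e):\,\mathrm{nxt}(m,e)=m'}F_{P,m,j}\,A_{e,\mathrm{act}(m,e)}.\tag{2}$$

Given a library $\mathcal L$, let $U$ consist of the heads of its programs and a trivial head $u_0$, which takes no step and always succeeds. Let $S$ consist of the tails of its programs and $\emptyset$. Then $|U|,|S|\le X^2(L+1)+1\le k$, and $\|R_s\|\le L$ for $s\in S$.

*Forks.* Fix an action $a_0$. For $e\in E$, $a\in\Sigma$ and $s\in S$, the *fork* $[e,a,s]$ is the following script. If the first event is $e$, it performs $a$ and continues as $s$. Otherwise it performs $a_0$ and stops. The fork $[e,a_0,\emptyset]$ does not depend on $e$, and we call it $\bot$. For all choices of $a_e$ and $s_e$,

$$\sum_eR_{[e,a_e,s_e]}=\sum_e\Phi_{e,a_e}(R_{s_e})+(|E|-1)R_\bot,\tag{3}$$

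because each event takes the default branch in $|E|-1$ of the forks.

*Probes.* For $u\in U$ and a script $s$ that is in $S$ or is a fork, the *probe* $u\triangleright s$ runs $u$, continues as $s$ if $u$ succeeds, and stops otherwise. Hence

$$R_{u\triangleright s}=R_{u\triangleright\emptyset}+F_u(R_s-R_\emptyset).\tag{4}$$

There are $n\le2X^2k^2$ probes, each of at most $H$ steps. Algorithm 1 assigns a number $G(t)$ to each probe $t$.

> **Algorithm 1** Benchmarking a library
>
> **Input:** a library $\mathcal L$
> **Output:** a table $G$
>
> 1. For $i=1,\dots,J$: draw probes $t_{i,1},\dots,t_{i,\ell}$ independently and uniformly, run their concatenation as one benchmark, and let $Y_i$ be the reading.
> 2. For each probe $t$, let $W_i(t)=\frac1\ell\sum_{p=1}^{\ell}\big(n\cdot\mathbf 1[t_{i,p}=t]-1\big)$.
> 3. Return $G(t)=\frac1J\sum_{i=1}^JY_iW_i(t)$.

*The linear program.* To evaluate a program $P$, we try to express each of its tails as an affine combination of the tails in $S$. The unknowns are vectors $y_{m,j}\in\mathbb R^S$, one for each state $m$ of $P$ and each $0\le j\le L$. We require that $y_{m,0}$ is the indicator vector of $\emptyset$, and that

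$$\sum_sy_{m,j}(s)=1,\qquad\sum_s|y_{m,j}(s)|\le3k.\tag{5}$$

For all $u\in U$, all $m$ and all $j<L$, we also require

$$\begin{aligned}\Big|\sum_sy_{m,j+1}(s)\,G(u\triangleright s)&+(|E|-1)\,G(u\triangleright\bot)\\&-\sum_{e,s}y_{\mathrm{nxt}(m,e),j}(s)\,G\big(u\triangleright[e,\mathrm{act}(m,e),s]\big)\Big|\le8kX\eta.\end{aligned}\tag{6}$$

This is a linear program of polynomial size. If it is infeasible, put $\lambda(P)=0$. Otherwise take the solution returned by a fixed polynomial-time solver, and put

$$g_j=\sum_sy_{m_0,j}(s)\,G(u_0\triangleright s),\qquad\lambda(P)=\sum_{j=0}^{L-1}w_j(g_{j+1}-g_j),$$

where $w_j=2^{-(L-1)}\binom{L-1}{j}$.

*Covering.* The library *covers* $P$ if, for every state $m$ of $P$ and every $j\le L$, there are $x\in[-1,1]^U$ and $x'\in[-1,1]^S$ with

$$\Big\|F_{P,m,j}-\sum_ux(u)F_u\Big\|\le\rho,\qquad\Big\|R_{P,m,j}-R_\emptyset-\sum_sx'(s)(R_s-R_\emptyset)\Big\|\le\rho.$$

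Covering is used only in the analysis. It does not depend on the measurements, and it is preserved when the library grows.

**Theorem 1.** *For every platform with at most $N$ states and every library $\mathcal L$, with probability at least $1-X^{-2}$ the model of $\mathcal L$ mispredicts no admissible program that $\mathcal L$ covers.*

### 3.2 Correctness of the model

We prove Theorem 1 in three lemmas. They describe, in turn, the table $G$, the solutions of the linear program, and the weighted sum that defines $\lambda(P)$.

**Lemma 1.** *With probability at least $1-X^{-2}$, there are a number $\theta$ and a $|Q|\times(|Q|+1)$ matrix $\Theta$ such that*

$$|G(t)-\theta-\langle\Theta,R_t\rangle|\le\eta\quad\text{for every probe }t.\tag{7}$$

*The last column of $\Theta$ is a probability vector $\alpha$, and the absolute values of the entries of $\Theta$ sum to at most $D$.*

*Proof.* Let $C_i\in[0,\ell H]$ be the true cost of benchmark $i$, and let $q_i$ be its initial platform state. Let $\mathcal F_i$ be the history before its probes are drawn, including $q_i$. Write $\bar R=[\bar T\mid\bar c]$ for the average summary of the $n$ probes.

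Given $\mathcal F_i$, the platform state before the $p$-th probe has distribution $\alpha_{i,p}$, the row $q_i$ of $\bar T^{p-1}$. The expected cost of the probes after the $p$-th, as a function of the state in which they start, is

$$V_p=\sum_{h=0}^{\ell-p-1}\bar T^h\bar c\in[0,\ell H]^Q.$$

The execution of the first $p-1$ probes is independent of $t_{i,p}$. Therefore

$$\begin{aligned}\mathbb E\big[C_i(n\mathbf 1[t_{i,p}=t]-1)\mid\mathcal F_i\big]&=\mathbb E[C_i\mid\mathcal F_i,t_{i,p}=t]-\mathbb E[C_i\mid\mathcal F_i]\\&=\alpha_{i,p}(c_t+T_tV_p)-\alpha_{i,p}(\bar c+\bar TV_p).\end{aligned}$$

Define

$$\Theta=\frac1{J\ell}\sum_{i,p}\alpha_{i,p}^{\top}\,[V_p^\top\mid1],\qquad\theta=-\langle\Theta,\bar R\rangle.$$

The last column of $\Theta$ is a probability vector, and its entries are nonnegative with sum at most $N\ell H+1\le D$. Averaging the identity above over $i$ and $p$ shows that $G(t)-\theta-\langle\Theta,R_t\rangle$ equals

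$$\frac1J\sum_i\Big(C_iW_i(t)-\mathbb E[C_iW_i(t)\mid\mathcal F_i]\Big)+\frac1J\sum_i(Y_i-C_i)W_i(t).$$

The variable $W_i(t)$ is an average of $\ell$ independent centred variables of variance $n-1$, so $\mathbb E[W_i(t)^2]\le n/\ell$.

The first term is an average of martingale differences. Its second moment is thus at most $(\ell H)^2n/(\ell J)=n/\ell$. Whatever the timer errors are, the second term has absolute value at most $\frac BJ\sum_i|W_i(t)|$. By convexity, its second moment is at most $B^2n/\ell$.

The sum therefore has second moment at most $4B^2n/\ell$. By Markov's inequality and a union bound, (7) fails with probability at most $4B^2n^2/(\ell\eta^2)\le X^{-2}$. □

The learner does not know $\Theta$, and different executions of Algorithm 1 may produce different matrices. We need only that one matrix serves all entries of the table. For the rest of this section, fix $\theta$ and $\Theta$ as in Lemma 1.

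**Lemma 2.** *If $\mathcal L$ covers a program $P$ with at most $M$ states, then the linear program for $P$ is feasible, and every solution satisfies*

$$|g_j-\theta-\langle\Theta,R_{P,m_0,j}\rangle|\le\frac1{4X}\qquad(0\le j\le L).$$

*Proof.* For vectors $y_{m,j}$ satisfying (5), put

$$\hat R_{m,j}=\sum_sy_{m,j}(s)R_s,\qquad\Delta_{m,j}=\hat R_{m,j+1}-\sum_e\Phi_{e,\mathrm{act}(m,e)}\big(\hat R_{\mathrm{nxt}(m,e),j}\big).$$

Consider the expression inside the absolute value in (6), and replace each $G(t)$ by $\theta+\langle\Theta,R_t\rangle$. The absolute values of the coefficients sum to at most $3k+|E|+3k|E|\le7kX$. So the replacement changes the expression by at most $7kX\eta$.

The coefficients themselves sum to $1+(|E|-1)-|E|=0$. Hence $\theta$ cancels, as do the terms of (4) that do not depend on $s$. By (3), and because each $y_{m,j}$ sums to one, what remains is $\langle\Theta,F_u\Delta_{m,j}\rangle$. Thus

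$$\text{the expression in (6) is within }7kX\eta\text{ of }\langle\Theta,F_u\Delta_{m,j}\rangle.\tag{8}$$

*(Feasibility.)* For $j\ge1$, take the vector $x'$ from the definition of covering and add $1-\sum_sx'(s)$ to its coordinate $\emptyset$. The result $y_{m,j}$ satisfies (5), and $\|\hat R_{m,j}-R_{P,m,j}\|\le\rho$. For $j=0$, the prescribed vector gives equality.

By (1) and the stochasticity of $\sum_eA_{e,\mathrm{act}(m,e)}$, we get $\|\Delta_{m,j}\|\le2\rho$. As $F_u$ is substochastic, $|\langle\Theta,F_u\Delta_{m,j}\rangle|\le2D\rho\le\eta$. Now (8) gives (6).

*(Accuracy.)* Take any solution. By (6) and (8),

$$|\langle\Theta,F_u\Delta_{m,j}\rangle|\le15kX\eta\qquad(u\in U).$$

By (5), $\|\Delta_{m,j}\|\le6kL+1\le7kL$. Since the heads of $P$ are covered, for all $i\le L$ we obtain

$$|\langle\Theta,F_{P,m,i}\Delta_{m,j}\rangle|\le k\cdot15kX\eta+D\cdot N\rho\cdot7kL\le16k^2X\eta.\tag{9}$$

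Let $\mathrm{Err}_{m,j}=\hat R_{m,j}-R_{P,m,j}$. Then $\mathrm{Err}_{m,0}=0$, and (1) gives

$$\mathrm{Err}_{m,j+1}=\Delta_{m,j}+\sum_eA_{e,\mathrm{act}(m,e)}\,\mathrm{Err}_{\mathrm{nxt}(m,e),j}.$$

Multiply on the left by $F_{P,m,i}$, sum over $m$, and apply (2):

$$\sum_mF_{P,m,i}\,\mathrm{Err}_{m,j+1}=\sum_mF_{P,m,i}\,\Delta_{m,j}+\sum_mF_{P,m,i+1}\,\mathrm{Err}_{m,j}.$$

Starting from $i=0$, this telescopes to

$$\mathrm{Err}_{m_0,j}=\sum_{i<j}\sum_mF_{P,m,i}\,\Delta_{m,j-1-i}.$$

There are at most $LX$ terms, so (9) yields $|\langle\Theta,\mathrm{Err}_{m_0,j}\rangle|\le16Lk^2X^2\eta$.

Finally, $R_{u_0\triangleright s}=R_s$, so by (5) and (7) the number $g_j$ is within $3k\eta$ of $\theta+\langle\Theta,\hat R_{m_0,j}\rangle$. The total error is at most $19Lk^2X^2\eta=1/(4X)$. □

The quantity $\langle\Theta,R_{P,m_0,j}\rangle$ contains both the cost of $P$ and its effect on whatever runs afterwards. The latter can be much larger than the former. The binomial weights remove it.

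**Lemma 3.** *If $P$ has mixing time at most $\tau$, then*

$$\Big|\sum_{j<L}w_j\langle\Theta,R_{P,m_0,j+1}-R_{P,m_0,j}\rangle-\sum_q\alpha(q)\mathrm{Val}_q(P)\Big|\le\frac1{2X}.$$

*Proof.* Let $\iota$ and $\Pi$ be the zero-one matrices of the maps $q\mapsto(q,m_0)$ and $(q,m)\mapsto q$. Then

$$R_{P,m_0,j}=\Big[\iota A_P^j\Pi\ \Big|\ \iota\sum_{h<j}A_P^hb_P\Big].$$

Since $\sum_jw_jA_P^j=\Lambda^{L-1}$, we have

$$\sum_{j<L}w_j(R_{P,m_0,j+1}-R_{P,m_0,j})=\iota\Lambda^{L-1}\big[(A_P-I)\Pi\mid b_P\big].\tag{10}$$

The last factor has entries in $[-1,1]$. As $L-1=X^2\ge X\tau$,

$$\Lambda^{L-1}-\Lambda^\infty=(\Lambda^\tau-\Lambda^\infty)^X\Lambda^{X^2-X\tau},$$

and each row of this matrix has $\ell_1$-norm at most $2^{-X}$. Replacing $\Lambda^{L-1}$ by $\Lambda^\infty$ therefore changes each entry of (10) by at most $2^{-X}$.

After the replacement, the first block is zero and the last column is $(\mathrm{Val}_q(P))_q$. Taking the inner product with $\Theta$ and using $D2^{-X}\le1/(2X)$ proves the claim. □

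On the event of Lemma 1, Lemmas 2 and 3 show that every covered admissible program satisfies

$$\Big|\lambda(P)-\sum_q\alpha(q)\mathrm{Val}_q(P)\Big|\le\frac2{4X}+\frac1{2X}\le\varepsilon.$$

Since $\alpha$ is a probability vector, Theorem 1 follows.

## 4 Learning and Synthesis

It remains to obtain a library that covers the programs of interest. The matrices of heads and tails lie in spaces of dimension $O(N^2)$, however large the programs are. This limits how often a growing library can fail to cover a new program. Put

$$K=\big\lceil3N^2\log_2(1+kL^2/\rho^2)\big\rceil=O(N^2\log X).$$

**Lemma 4.** *In any increasing sequence of libraries $\mathcal L_0\subseteq\mathcal L_1\subseteq\cdots$, there are at most $K$ indices $i$ such that $\mathcal L_{i+1}$ contains a program not covered by $\mathcal L_i$.*

*Proof.* A library determines two families of vectors: the matrices $F_u$ for $u\in U$, and the matrices $R_s-R_\emptyset$ for $s\in S$. Each family has at most $k$ members, with entries bounded by $L$ in absolute value. The two dimensions sum to at most $3N^2$.

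For a family $(\varphi_h)$, let $\Gamma=I+\rho^{-2}\sum_h\varphi_h\varphi_h^\top$. Its determinant is at least $1$ and does not decrease when vectors are added. By Hadamard's inequality, the product of the two determinants is at most $(1+kL^2/\rho^2)^{3N^2}\le2^K$.

Given a vector $\varphi$, put $z=\Gamma^{-1}\varphi$ and $x_h=\rho^{-2}\varphi_h^\top z$. Then

$$\varphi=z+\sum_hx_h\varphi_h,\qquad\varphi^\top\Gamma^{-1}\varphi=\|z\|_2^2+\rho^2\|x\|_2^2.$$

If the last quantity is at most $\rho^2$, then $\varphi$ is within $\rho$ of a combination with coefficients in $[-1,1]$. A program that is not covered therefore contributes to one of the families a vector with $\varphi^\top\Gamma^{-1}\varphi>\rho^2$. Adding it multiplies that determinant by $1+\rho^{-2}\varphi^\top\Gamma^{-1}\varphi>2$. This can happen at most $K$ times. □

From now on, let $X$ be the least integer that meets the requirements of Section 3.1 and satisfies $X\ge2K/\delta+2$. Since $K=O(N^2\log X)$, this $X$ is polynomial in $Z$, and $K=O(N^2\log Z)$.

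**Learning from sample programs.** The first learner receives only a sample of programs, without their values.

**Theorem 2.** *There is an efficient learner with the following property. Take any platform with at most $N$ states and any distribution $\mathcal D$ on admissible programs. The learner draws $O(N^2\delta^{-1}\log Z)$ programs from $\mathcal D$, runs benchmarks that do not depend on any reading, and outputs a model. A fresh program from $\mathcal D$ is mispredicted with probability at most $\delta$, where the probability is over the sample, the benchmarks and the fresh program.*

*Proof.* The learner draws $r=\lceil2K/\delta\rceil$ programs $P_1,\dots,P_r$ and outputs the model of this library. Let $P_{r+1}$ be the fresh program, and note that $r+1\le X$.

For $0\le i\le r$, let $p_i$ be the probability that $P_1,\dots,P_i$ do not cover $P_{i+1}$. The programs are independent and identically distributed, and covering is monotone, so $p_0\ge\dots\ge p_r$. Lemma 4 gives $\sum_ip_i\le K$. Hence $p_r\le K/(r+1)\le\delta/2$.

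By Theorem 1, the probability of a misprediction is at most $\delta/2+X^{-2}\le\delta$. □

**Learning from counterexamples.** An optimizer does not choose programs at random, so synthesis requires a guarantee against arbitrary choices. In the following protocol the learner publishes a model. An adversary, who knows the model and the platform, may send a *report*. A report consists of one or two admissible programs, at least one of which is mispredicted. The learner may then run benchmarks and publish a new model.

**Theorem 3.** *There is an efficient learner that, for every platform with at most $N$ states and every adversary, receives at most $K=O(N^2\log Z)$ reports with probability at least $1-\delta$. In particular, if the adversary reports whenever it can, then with this probability the final model mispredicts no admissible program.*

*Proof.* The learner starts with the model of the empty library. After each of the first $K$ reports, it adds the reported programs to the library and runs Algorithm 1 afresh. It builds at most $K+1\le X$ models.

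Conditioned on the past, each model satisfies the conclusion of Theorem 1 with probability at least $1-X^{-2}$. So all of them do with probability at least $1-1/X\ge1-\delta$.

On this event, each of the first $K+1$ reports contains a program that the current library does not cover. If $K+1$ reports occurred, adding them in turn would give libraries of at most $2K+2\le X$ programs that contradict Lemma 4. □

**Partial-program resolution.** Consider a sequence of partial programs, each with a safety condition as in [4]. For each of them, the synthesizer returns a safe allowed program $P$ that minimizes $\lambda(P)$. It is *beaten* if someone exhibits a safe allowed program $P'$ with $\mathrm{Val}(P')<\mathrm{Val}(P)-2\varepsilon$. It then passes $\{P,P'\}$ to the learner of Theorem 3.

**Corollary 1.** *Suppose that all safe allowed programs are admissible and have values independent of the initial platform state. With probability at least $1-\delta$, the synthesizer is beaten at most $O(N^2\log Z)$ times over the whole sequence. Its total benchmarking effort is polynomial in $Z$.*

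*Proof.* If neither $P$ nor $P'$ were mispredicted, we would have

$$\mathrm{Val}(P)\le\lambda(P)+\varepsilon\le\lambda(P')+\varepsilon\le\mathrm{Val}(P')+2\varepsilon.$$

So $\{P,P'\}$ is a report, and Theorem 3 applies. □

*Remark 1.* Corollary 1 bounds the measurements, not the search for $P$. If the transition system of the partial program is given explicitly, deciding whether some safe allowed program has $\lambda(P)$ below a threshold is in NP. One guesses the resolution, checks safety by reachability, and solves the linear program. This is the same upper bound that [4] obtains for explicit game graphs when the scheduler and the performance automaton are known.

**A lower bound.** Polynomially many benchmark steps cannot replace the reports. The proof uses the familiar combination locks of automata learning.

**Theorem 4.** *Let $r,b\ge1$ be integers. Take $N=rb+2$, $M=b+1$, $\varepsilon=1/(3b+3)$, a suitable $\tau=O(b^2)$, one event and three actions. If a learner's benchmarks take at most $2^{b-1}-r$ steps in total, then some deterministic platform and adversary make it receive at least $r/4$ reports in expectation, even with an exact timer. Hence every efficient learner can be made to receive $\Omega(N/\log N)$ reports in expectation.*

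*Proof.* Let $\Sigma=\{0,1,\#\}$. Draw $v_1,\dots,v_r\in\{0,1\}^b$ independently and uniformly, and select each index independently with probability $1/2$. Call the words with selected indices *secret*.

The platform remembers the word read since the last $\#$ as long as it is a prefix of a secret word, and otherwise enters a dead state. The action $\#$ returns it to the empty word. This takes at most $rb+2$ states. Every step costs $1$, except that $\#$ costs $0$ when the remembered word is secret. Every benchmark starts at the empty word.

Let $P_v$ be the program that repeats $v\#$. Its value is $1-1/(b+1)$ if $v$ is secret, and $1$ otherwise. Its chain enters a cycle of length $b+1$ within $b+1$ steps, so its mixing time is $O(b^2)$. The adversary examines $P_{v_1},\dots,P_{v_r}$ in order and reports each one that the current model mispredicts.

Fix $i$, the learner's random choices, and the words and selections for all other indices. If $i$ is not selected, the interaction before $P_{v_i}$ is examined does not depend on $v_i$. With probability at least $1/2$, the word $v_i$ differs from all other $v_j$ and from every block that precedes a $\#$ in the benchmarks of this interaction.

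In that case, selecting $i$ changes no reading, and so leaves the model unchanged. It does change the value of $P_{v_i}$ by $3\varepsilon$. The model is therefore wrong in at least one of the two equally likely cases. Hence $P_{v_i}$ is reported with probability at least $1/4$. Summing over $i$ and fixing the best choice of words and selections proves the first claim.

For the second claim, fix $B$ and $\delta$, and take $b=\lceil C\log_2N\rceil$ and $r=\lfloor(N-2)/b\rfloor$. Then $Z=N\log^{O(1)}N$. For a large enough constant $C$ and all large $N$, the budget of an efficient learner is below $2^{b-1}-r$. □

## 5 Conclusion

**Summary.** On any finite-state probabilistic platform, the average-case performance of explicitly given programs with bounded mixing time can be learned in polynomial time from inexact total running times. The learner needs no reset and neither controls nor observes the schedule. It generates its benchmarks from sample programs or from counterexamples. The number of these is quadratic in the number of platform states, up to a logarithm, and only logarithmic in the size of the programs. One learned model then serves as the objective for all partial programs within the stated bounds.

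**Future work.** The optimal number of counterexamples lies between $N/\log N$ and $\tilde O(N^2)$. Our benchmarking effort is polynomial in the number of global program states, and we do not know whether it can be made polynomial in the length of the code while the computation stays polynomial in the number of states. Practical use would also require much smaller exponents and a treatment of the cost of the benchmarks' own bookkeeping.
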